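# Nearly optimal convergence time of always-balanced economic dispatch over switching networks of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed dispatch algorithm is called balanced if generation equals demand at every iteration, whichever links fail, even if the network falls apart. This paper determines, up to a logarithmic factor, how fast such algorithms can be. There are $n$ generators with smooth strongly convex costs and no capacity limits. Speed is measured on undirected graphs of bounded degree that stay connected and undergo at most $\mu$ link changes in any $n$ consecutive steps. For $\mu$ between an absolute constant and $n^2$, every balanced algorithm needs $\Omega(n\sqrt\mu\,\log(1/\delta))$ steps in the worst case to reach a small relative error $\delta$, whatever its memory, message length or randomization. Conversely, for fixed degree and condition number, a momentum iteration tuned to $\mu$ needs $O(\min\{n^2,n\sqrt\mu\log n\}\log(1/\delta))$ steps and broadcasts one number per node per step. Thus one link change per step raises the optimal order to $n^{3/2}$, up to a logarithm, and under unrestricted switching the order $n^2$ cannot be improved.

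**Keywords:** Economic dispatch problem; Distributed discrete-time algorithm; Anytime feasibility; Link failures; Lower bound

## 1. Introduction

The economic dispatch problem (EDP) asks for the cheapest division of a given demand among generators. Many distributed methods keep supply equal to demand throughout the computation, so that any iterate can be put into operation [1,3,15]. The event-triggered algorithm of Jin, Qiu and Weng [6] has this property and converges exponentially on a fixed, reliable network. Their paper ends by asking for fixed-step algorithms and for fast algorithms under unreliable communication. Both questions lead to a more basic one: how fast can any algorithm be if it must preserve the balance while links fail and recover?

On a fixed graph, momentum gives averaging in $O(n)$ steps per digit of accuracy [11]. On switching graphs, the general guarantee for balanced resource allocation is $O(n^2)$ [3]. Acceleration survives if a connected subgraph persists [8]. By recent work [4], it also survives if the network changes little in each step, or if its jumps are well separated in time. None of these conditions need hold when one link of a sparse graph switches at every step.

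Known quadratic lower bounds concern restricted algorithms: memoryless ones in [12], and matching-based load balancing under arbitrary rewiring in [2]. The bounds in [7,8] come from the time that information needs to cross the network. On connected graphs that time is less than $n$, so it cannot give a superlinear bound when messages are unrestricted.

This paper shows that the balance requirement itself limits the speed. Let $\mu$ bound the number of link changes per $n$ steps. The contributions are as follows.

1. A balanced algorithm is designed for connected graphs of bounded degree and costs of bounded condition number. Its error bound halves every $O(\min\{n^2,n\sqrt{1+\mu}\log n\})$ steps. It needs no dwell time and no persistent subgraph (Theorem 1).
2. For $52^2\le\mu\le n^2$, every algorithm that stays balanced under all link failures needs $\Omega(n\sqrt\mu)$ steps per halving in the worst case, even on connected graphs of degree three. In particular, no such algorithm is exact after a fixed number of steps. A version with a permitted imbalance is included (Theorem 2).

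Several ingredients are borrowed. The algorithm is Nesterov's method [10] with the momentum stored on links, as in second-order diffusion [9]. Its analysis uses cutoff arguments of Caccioppoli and Whitney type. The closest predecessor of the lower bound is [2]. That bound also draws on the principle that global conservation forces a local current [5], on truncated executions as in [13], and on the cosine test function of [14].

Section 2 formulates the problem. Section 3 presents the algorithm and proves both bounds. Section 4 discusses examples, and Section 5 concludes.

**Notation:** $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms, $\mathbf 1$ is the all-ones vector, and $\mathbb E$ denotes expectation. Products of node vectors are taken entrywise.

## 2. Preliminaries and problem formulation

### 2.1. Algebraic graph theory

The installed network $\mathcal N$ is an undirected graph on $n\ge2$ nodes. The links that are live at step $k$ form a spanning subgraph $G(k)$, with edge set $E(k)$ and neighbor sets $N_i(k)$. A *link change* at step $k$ is an edge belonging to exactly one of $E(k-1)$ and $E(k)$.

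Orient the edges of $\mathcal N$ arbitrarily, and let $B$ be the incidence matrix. Thus $(B^Tx)_e=x_i-x_j$ for $e=(i,j)$, and $\mathbf 1^TB=0$. Let $\Pi_k$ set the coordinates outside $E(k)$ to zero. If $G(k)$ has degree at most $\Delta$, then $\|B\Pi_k\|^2\le2\Delta$.

### 2.2. Useful lemma

**Lemma 1.**

*(i) Let $0\le F''\le\Theta$, let $x_k=F'(Q_k)$ for $k=1,\dots,s$, and let $a$ be the mean of the $x_k$. Then $\sum_k(x_k-a)^2\le\Theta\sum_k(x_k-a)Q_k$.*

*(ii) For all real numbers,*

$$\chi_p^2u_p-\chi_q^2u_q=\chi_p\chi_q(u_p-u_q)+(\chi_p-\chi_q)(\chi_pu_p+\chi_qu_q).\tag{1}$$

*(iii) Let $s\ge1$ be an integer. On a shortest path of a graph, at most $2s$ edges have an endpoint at distance less than $s$ from a given node.*

**Proof.** For (i), sum $(x_k-x_l)^2\le\Theta(x_k-x_l)(Q_k-Q_l)$ over all pairs $k,l$. For (ii), expand. For (iii), any two such endpoints are at most $2s-2$ apart along the path. ∎

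### 2.3. Problem formulation

Generator $i$ knows its cost $C_i$ and its initial output $P_i(0)$. The demand is $P_D=\sum_iP_i(0)$, and the EDP is

$$\min\ C(P)=\sum_{i=1}^nC_i(P_i)\qquad\text{s.t.}\quad\sum_{i=1}^nP_i=P_D.\tag{2}$$

Its solution and optimal value are denoted by $P^*$ and $C^*$.

**Assumption 1.** Each $C_i$ is twice continuously differentiable, with $0<\sigma\le C_i''\le\Theta$. Write $\kappa=\Theta/\sigma$.

**Assumption 2.** Each $G(k)$ is connected and has degree at most $\Delta$.

**Assumption 3.** At most $\mu$ link changes occur in any $n$ consecutive steps.

By strong convexity, every feasible $Q$ and every $\lambda\in\mathbf R$ satisfy

$$C(Q)-C^*\le\frac1{2\sigma}\|\nabla C(Q)-\lambda\mathbf 1\|^2.\tag{3}$$

### 2.4. Unreliable communication mechanism

At step $k$, each generator senses which of its links are live and exchanges one message over each of them. It then updates its state and sets $P_i(k+1)$. A failed link is unusable in both directions.

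Messages, memory and local computation are unrestricted, so event-triggered schemes are included. The generators may share a clock and a random seed, and may know $\mathcal N$ and all parameters. They learn about other generators' data and links only through messages.

**Definition 1.** An algorithm is *$\eta$-balanced* on $\mathcal N$ if $|\sum_iP_i(k)-P_D|\le\eta$ almost surely, for all $k$, all admissible data and **every** sequence of subgraphs of $\mathcal N$, connected or not. It is *balanced* if $\eta=0$.

Speed is therefore required only under Assumptions 2 and 3, while safety is required always.

## 3. Algorithm design and convergence analysis

### 3.1. Distributed discrete-time algorithm with link momentum

Each link carries a variable $z_{ij}=-z_{ji}$, which is stored at both ends and is initially zero. Generator $i$ runs

$$\begin{cases}
Q_i(k)=P_i(k)-(1-\gamma)\sum_{j\in N_i(k)}z_{ij}(k),\\[2pt]
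x_i(k)=C_i'(Q_i(k)),\\[2pt]
z_{ij}(k+1)=(1-\gamma)z_{ij}(k)+\varepsilon\,(x_i(k)-x_j(k)),&j\in N_i(k),\\[2pt]
z_{ij}(k+1)=0,&j\notin N_i(k),\\[2pt]
P_i(k+1)=P_i(k)-\sum_{j\in N_i(k)}z_{ij}(k+1).
\end{cases}\tag{4}$$

**Remark 1.** Only $x_i(k)$ is broadcast. A failure erases the momentum of one link, and no other generator is told about it. By antisymmetry of $z$, algorithm (4) is balanced and $Q(k)$ is feasible.

### 3.2. Convergence analysis

**Theorem 1.** *Let Assumptions 1–3 hold. Take $\varepsilon=1/(2\Delta\Theta)$ and $\gamma\in[1/n,1]$, and put $J=\lfloor\log_2(1/\gamma)\rfloor$. Then algorithm (4) satisfies*

$$C(P(k))-C^*\le2^{-\lfloor k/T\rfloor}\big(C(P(0))-C^*\big),\qquad T\le c_1\Delta\kappa\Big(\frac{1+J^2(1+\mu)}{\gamma}+\gamma n^2\Big),$$

*where $c_1$ is an absolute constant. The choice $\gamma=\min\{1,\sqrt{1+\mu}\,(\log_2n)/n\}$ gives*

$$T=O\big(\Delta\kappa\min\{n^2,\ n\sqrt{1+\mu}\,\log n\}\big).$$

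**Proof.** The proof shows that small momentum forces nearly equal prices. To this end, each price is averaged over a time window that shrinks near link changes.

Multiplying the costs by $\varepsilon$ reduces the proof to the case $\varepsilon=1$, $\Theta=1/(2\Delta)$, $\sigma=1/(2\Delta\kappa)$. Put $v(k)=(1-\gamma)\Pi_kz(k)$ and $g(k)=\Pi_kB^Tx(k)$. In matrix form,

$$Q(k)=P(k)-Bv(k),\qquad z(k+1)=v(k)+g(k),\qquad P(k+1)=Q(k)-Bg(k).$$

Consequently,

$$(B^Tx(k))_e=z_e(k+1)-z_e(k)+\gamma z_e(k)\qquad\text{for }e\in E(k),\tag{5}$$

$$Q(k+1)-Q(k)=-Bf(k),\qquad f(k)=z(k+1)-v(k)+v(k+1).\tag{6}$$

The vector $f(k)$ is supported on $E(k)$, and $\|f(k)\|\le\|z(k)\|+2\|z(k+1)\|$.

*Step 1: Lyapunov function.* Let $V(k)=C(P(k))-C^*+\frac12\|z(k)\|^2$. Smoothness and convexity give

$$C(P(k+1))\le C(Q(k))-\tfrac12\|g(k)\|^2,\qquad C(Q(k))\le C(P(k))-g(k)^Tv(k).\tag{7}$$

Combine these inequalities and add $\frac12\|v(k)+g(k)\|^2$ to both sides. This yields

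$$V(k+1)\le C(P(k))-C^*+\tfrac12\|v(k)\|^2\le V(k)-\tfrac\gamma2\|z(k)\|^2.\tag{8}$$

*Step 2: One time window.* Fix a step $t$. For $0\le j\le J$, let $s=2^j$ and $I_j=\{t,\dots,t+s-1\}$. Note that $\gamma s\le1$. Let $a_j$ be the mean of $x(k)$ over $I_j$, and put

$$Z_j^2=\|z(t)\|^2+\|z(t+s)\|^2+\frac1s\sum_{k\in I_j}\|z(k)\|^2.$$

Call an edge *stable* if it is live throughout $I_j$, and write $\|\cdot\|_{(j)}$ for the Euclidean norm over stable edges. Summing (5) gives

$$\|B^Ta_j\|_{(j)}\le2Z_j/s.\tag{9}$$

Let $s\nu_j$ be the number of link changes at steps $t+1,\dots,t+s-1$. Let $S_j$ be the set of their endpoints, so $|S_j|\le2s\nu_j$. Define

$$\chi_j(i)=\min\{1,\ \mathrm{dist}_{G(t)}(i,S_j)/s\},$$

with $\chi_j=\mathbf 1$ if $S_j$ is empty. The next estimate bounds the variation of the prices away from $S_j$:

$$U:=\frac1s\sum_{k\in I_j}\|\chi_j\,(x(k)-a_j)\|^2\le16Z_j^2.\tag{10}$$

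To prove it, let $X(k)=\sum_{l=t}^k(x(l)-a_j)$, so that $X(t+s-1)=0$. Lemma 1(i), summation by parts and (6) give

$$2\Delta sU\le\sum_{k\in I_j}\big(\chi_j^2\,(x(k)-a_j)\big)^TQ(k)=\sum_{k=t}^{t+s-2}f(k)^TB^T\big(\chi_j^2X(k)\big).\tag{11}$$

An edge of $E(k)$ that is not stable has both ends in $S_j$, so it contributes nothing. On stable edges, (5) gives, with $\theta=(k-t+1)/s$,

$$B^TX(k)=z(k+1)-(1-\theta)z(t)-\theta z(t+s)+\gamma\Big(\sum_{l=t}^kz(l)-\theta\sum_{l\in I_j}z(l)\Big).$$

Hence $\|B^TX(k)\|_{(j)}\le\|z(k+1)\|+2Z_j$. Moreover, $\|\chi_jX(k)\|\le s\sqrt U$, and $\chi_j$ changes by at most $1/s$ across a stable edge. With $W=\sqrt{2\Delta U}$, identity (1) gives

$$\|B^T(\chi_j^2X(k))\|_{(j)}\le\|z(k+1)\|+2Z_j+W.$$

The Cauchy–Schwarz inequality in (11) now yields $W^2\le3Z_j(3Z_j+W)$. Thus $W\le5Z_j$, which proves (10).

For $j\ge1$, put $u_j=a_j-a_{j-1}$. The means of $x$ over the two halves of $I_j$ are $a_j\mp u_j$. Therefore (10) implies

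$$\|\chi_ju_j\|\le4Z_j.\tag{12}$$

*Step 3: Joining the windows.* Since $a_0=x(t)$, the vector $y=a_0+\sum_{j=1}^J\chi_j^2u_j$ satisfies

$$\|y-x(t)\|\le4\sum_{j=1}^JZ_j.\tag{13}$$

For $e=(p,q)\in E(t)$, let $\omega_j=\chi_j(p)\chi_j(q)$ and $\omega_{J+1}=0$. The sets $S_j$ increase with $j$, so $1=\omega_0\ge\omega_1\ge\dots\ge\omega_{J+1}$. By (1),

$$(B^Ty)_e=\sum_{j=0}^J(\omega_j-\omega_{j+1})(B^Ta_j)_e+\sum_{j=1}^J\big(\chi_j(p)-\chi_j(q)\big)\big((\chi_ju_j)_p+(\chi_ju_j)_q\big).\tag{14}$$

If $\omega_j>0$, then $e$ is stable in $I_j$, so (9) applies to it.

Take a shortest path in $G(t)$ between a maximizer and a minimizer of $y$. Call an edge of this path *$j$-near* if $\omega_j<1$. By Lemma 1(iii), at most $4\cdot4^j\nu_j$ edges are $j$-near, for $1\le j\le J$.

For $j<J$, term $j$ of the first sum in (14) vanishes unless $e$ is $(j+1)$-near. Term $j$ of the second sum vanishes unless $e$ is $j$-near. Sum (14) along the path and apply the Cauchy–Schwarz inequality to each term, using (9) and (12). The result is

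$$\max_iy_i-\min_iy_i\le\sum_{j=1}^J\sqrt{\nu_j}\,(8Z_{j-1}+16Z_j)+\frac{2\sqrt n}{2^J}Z_J.$$

Let $D(t)=\min_\lambda\|x(t)-\lambda\mathbf 1\|$. By (13) and $2^{-J}\le2\gamma$,

$$D(t)\le4\sum_{j=1}^JZ_j+\sum_{j=1}^J\sqrt{n\nu_j}\,(8Z_{j-1}+16Z_j)+4\gamma nZ_J.\tag{15}$$

*Step 4: Averaging over $t$.* Let $T$ be a positive multiple of $n$, and average over $t_0\le t<t_0+T$. By (8), the mean of each $Z_j^2$ is at most

$$\bar Z^2=\frac{6V(t_0)}{\gamma T}.$$

A link change is counted in at most $2^j$ windows of length $2^j$, and $2^J\le n$. By Assumption 3, the mean of $n\nu_j$ is therefore at most $2\mu$.

By (3) and (7), $\sqrt{V(t+1)}\le\sqrt{\Delta\kappa}\,(D(t)+Z_0)$. Since $V$ is nonincreasing, averaging (15) gives

$$\sqrt{V(t_0+T)}\le\sqrt{\Delta\kappa}\;\bar Z\,\big(1+4J+34J\sqrt\mu+4\gamma n\big).$$

Thus $V(t_0+T)\le V(t_0)/2$ whenever

$$T\ge\frac{12\Delta\kappa}{\gamma}\big(1+4J+34J\sqrt\mu+4\gamma n\big)^2.$$

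The right-hand side exceeds $n$, so rounding up to a multiple of $n$ costs at most a factor of two. Finally, $V(0)=C(P(0))-C^*$. The last assertion follows by substitution, noting that $J=0$ when $\gamma=1$. ∎

### 3.3. Lower bound for all balanced algorithms

**Theorem 2.** *There is an absolute constant $c_2$ with the following property. Let $52^2\le\mu\le n^2$, let $C_i(P_i)=\sigma P_i^2/2$, and let the admissible initial outputs be $P(0)\in[0,2]^n$. There is a network $\mathcal N$ of degree at most $2+\lceil\mu/n\rceil$ such that, for every $\eta$-balanced algorithm on $\mathcal N$ and every $T\ge1$, some initial output and some graph sequence give*

$$\mathbb E\|P(T)-P^*\|_1\ge\frac n8\exp\Big(-\frac{c_2T}{n\sqrt\mu}\Big)-c_2\eta\Big(1+\frac Tn\Big).\tag{16}$$

*The sequence satisfies Assumptions 2 and 3 with $\Delta=3$ and has at most $\lceil\mu/n\rceil$ link changes at each step. It does not depend on the algorithm's random seed.*

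**Proof.** The data and the graph sequence will be random. Up to time $T$, only finitely many data and sequences are used below, so almost every seed gives a deterministic algorithm that is $\eta$-balanced on all of them. By averaging, it suffices to prove (16) for such an algorithm, with the expectation taken over the construction.

*Step 1: The network.* Let $K=\lfloor\sqrt\mu/26\rfloor\ge2$ and $q=\lfloor n/(26K)\rfloor\ge1$. Then

$$K\ge\sqrt\mu/52,\qquad qK\ge n/52.$$

Divide the nodes into $2K$ paths, called *clusters*, each with at least $13q$ nodes. In each cluster, mark four *zones* of $q$ consecutive nodes, separated by gaps of at least $3q$ nodes. Name them odd-front, odd-back, even-front and even-back.

For every pair of clusters and every zone name, install one *tie* link between the two zones of that name. Spread the endpoints evenly within each zone. The degree of $\mathcal N$ is at most $2+\lceil2K/q\rceil\le2+\lceil\mu/n\rceil$.

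*Step 2: The graph sequence.* Each cluster has a *level* in $\{1,\dots,K\}$, with two clusters at every level. The initial levels are fixed. For $r=1,2,\dots$, choose the ties of *generation* $r$ as follows, using the zones with the parity of $r$.

1. At each level, independently and uniformly, let one cluster face up and the other face down.
2. For each $\ell<K$, select the front tie between the up-facing cluster of level $\ell$ and the down-facing cluster of level $\ell+1$. Give it index $\ell$.
3. For each selected front tie, toss a fair coin. On heads, its two clusters exchange levels.
4. For each $\ell$, select the back tie between the two clusters now at level $\ell$. Give it index $K-1+\ell$.

These $2K-1$ ties join all the clusters into one chain.

The internal links of the clusters are always live. Divide time into *epochs* of $q$ steps. Generation 1 is live from the start. In epoch $r\ge2$, first switch on generation $r$ and then switch off generation $r-1$, each in order of index. Spread these operations evenly over the $q$ steps.

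Every $G(k)$ contains a complete generation, so it is connected. Its degree is at most three. Each step has at most $\lceil4K/q\rceil\le\lceil\mu/n\rceil$ changes. Any $n$ consecutive steps meet at most $53K$ epochs, so they contain at most $212K^2\le\mu$ changes.

Let $N=\lceil T/q\rceil$, and cut epoch $N$ short at time $T$. Put $\varphi(\ell)=\cos(\pi(\ell-\frac12)/K)$, and let $\varphi_A(r)$ be its value at the level of cluster $A$ after generation $r$. A level moves up or down with probability $1/4$ each, and moves out of range are suppressed. Since $\varphi(0)=\varphi(1)$ and $\varphi(K+1)=\varphi(K)$,

$$\mathbb E[\varphi_A(r)\mid\text{generations before }r]=\rho\,\varphi_A(r-1),\qquad\rho=\cos^2\frac{\pi}{2K}\ge\max\{\tfrac12,\ e^{-4/K^2}\}.\tag{17}$$

Finally, draw an independent uniform sign $\xi$. Set $P_i(0)=1+\xi\varphi_A(0)$ on $13q$ nodes of each cluster $A$, and $P_i(0)=1$ elsewhere. Then $P^*=\mathbf 1$.

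*Step 3: Hypothetical blackouts.* Let $X_A(r)$ be the value that $\sum_{i\in A}(P_i(T)-1)$ would take if all links, including internal ones, failed permanently after epoch $r$. Thus $X_A(N)$ is the actual value at time $T$.

For a set $F$ of ties scheduled in epoch $r$, define $Y_A(r,F)$ in the same way, except that during epoch $r$ the ties outside $F$ are also dead. For a tie $e$ attached to $A$, put

$$s_{A,r}=Y_A(r,\emptyset)-X_A(r-1),\qquad d_{A,e,r}=Y_A(r,\{e\})-Y_A(r,\emptyset).$$

A node's state at the end of an epoch depends only on the starting states and incident links of nodes within distance $q$ of it. Distinct ties scheduled in the same epoch are more than $3q$ apart. Each node is therefore affected by at most one of them, and

$$Y_A(r,F)=X_A(r-1)+s_{A,r}+\sum_{e\in F\text{ attached to }A}d_{A,e,r}.\tag{18}$$

When $F$ contains all the scheduled ties, the left-hand side is $X_A(r)$. For a tie $e$ between $A$ and $A'$, define its *surplus* and its *transfer* by

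$$s_{e,r}=d_{A,e,r}+d_{A',e,r},\qquad f_{e,r}=\tfrac12\big(d_{A,e,r}-d_{A',e,r}\big).$$

Call the pairs $(A,r)$ and $(e,r)$ *cells*. Each cell $c$ now has a surplus $s_c$. Give it the weight $\varphi_c=\varphi_A(r)$ or $\varphi_c=\frac12(\varphi_A(r)+\varphi_{A'}(r))$, respectively. Set

$$M(r)=\sum_A\varphi_A(r)X_A(r),\qquad R(r)=\sum_{c\text{ in epochs }1,\dots,r}\varphi_cs_c.$$

By (18),

$$M(r)=\sum_A\varphi_A(r)X_A(r-1)+\sum_e\big(\varphi_A(r)-\varphi_{A'}(r)\big)f_{e,r}+R(r)-R(r-1).\tag{19}$$

*Step 4: Transfers contribute nothing on average.* A tie $e$ of generation $r$ is scheduled in epochs $r$ and $r+1$. Both its transfers are determined by $\xi$, the generations before $r$, and $e$ together with its index.

For $f_{e,r}$ this is immediate from the definition. The transfer $f_{e,r+1}$ depends only on the states within distance $2q$ of $e$ at the start of epoch $r+1$. No other tie can affect those states during epoch $r$, because every other tie is more than $3q$ away.

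If $e$ is a back tie, then $\varphi_A(r)=\varphi_{A'}(r)$. If $e$ is a front tie, its coin reverses the sign of $\varphi_A(r)-\varphi_{A'}(r)$ and changes neither transfer. In both cases, the product of this difference with $\xi f_{e,r}$ or with $\xi f_{e,r+1}$ has mean zero. By (17), replacing the difference by $\varphi_A(r+1)-\varphi_{A'}(r+1)$ only multiplies the mean by $\rho$.

Hence (17) and (19) give

$$\mathbb E[\xi M(r)]=\rho\,\mathbb E[\xi M(r-1)]+\mathbb E\big[\xi\,(R(r)-R(r-1))\big].\tag{20}$$

*Step 5: Balance controls the surpluses.* Order the cells by

$$(A,r)\prec(e,r)\prec(A,r+1)$$

for every tie $e$ attached to $A$ and scheduled in epoch $r$. Every cluster has such a tie. For a downward closed set $\mathcal D$ of cells, consider the execution that keeps only the internal links and scheduled ties represented in $\mathcal D$.

If $(A,r)\in\mathcal D$, then $A$ starts epoch $r$ in the same state as in the full execution. This follows by induction. Indeed, $\mathcal D$ contains the epoch-$(r-1)$ cells of $A$, of its ties and of the clusters at their other ends. Nothing else can affect $A$ within that epoch.

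After its last cell in $\mathcal D$, the nodes of $A$ are isolated. By (18), the imbalance at time $T$ in this execution is therefore

$$\sum_AX_A(0)+s(\mathcal D),\qquad\text{where }s(\mathcal D)=\sum_{c\in\mathcal D}s_c.$$

Definition 1 applies to this execution. Thus any two downward closed sets satisfy

$$|s(\mathcal D)-s(\mathcal D')|\le2\eta.\tag{21}$$

Restrict attention to the cells of epochs $1,\dots,r$. Define heights $h(A,r')=2r'$ and $h(e,r')=2r'+1$, and put $h'(c)=h(c)-K\varphi_c/8$.

In each of its two epochs, the ends of a tie differ by at most three levels. So along each generating relation of the order, $h$ increases by one and the weight changes by at most $5\pi/(2K)<8/K$. The sublevel sets of both $h$ and $h'$ are therefore downward closed. Moreover,

$$\frac K8R(r)=\int_{-\infty}^{\infty}\Big(s(\{h'\le\theta\})-s(\{h\le\theta\})\Big)\,d\theta .$$

The integrand vanishes outside an interval of length $2N+K/4$. By (21),

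$$|R(r)|\le\eta\,(32N/K+4).\tag{22}$$

*Step 6: The initial term.* If all links are dead from the start, the output of generator $i$ at time $T$ depends only on its own data. Write it as $P_i(0)+b_i^{\pm}$ for its two possible inputs.

The algorithm is $\eta$-balanced for every combination of these inputs. Comparing the combinations that maximize and minimize the total gives $\sum_i|b_i^+-b_i^-|\le2\eta$. Since $\sum_A\varphi_A(0)^2=K$,

$$\mathbb E[\xi M(0)]\ge13qK-\eta\ge n/4-\eta.$$

Solve the recursion (20), sum by parts and use (22). This gives

$$\mathbb E\|P(T)-P^*\|_1\ge\mathbb E[\xi M(N)]\ge\frac n4\rho^N-\eta-2\eta\,(32N/K+4).$$

Finally, $N/K\le52T/n+\frac12$, while (17) gives $\rho^N\ge\frac12\exp(-4T/(qK^2))$. Since $qK^2\ge n\sqrt\mu/52^2$, inequality (16) follows. ∎

Let $T^*(n,\mu,\delta)$ be the least $T$ such that, on every $n$-node network, some balanced algorithm guarantees

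$$\mathbb E[C(P(T))-C^*]\le\delta\,(C(P(0))-C^*)$$

for all data and graph sequences that satisfy Assumptions 1–3.

**Corollary 1.** *Fix $\Delta\ge3$ and $\kappa\ge1$. For $52^2\le\mu\le n^2$ and $\delta\le2^{-7}$,*

$$\Omega\big(n\sqrt\mu\,\log\tfrac1\delta\big)\le T^*(n,\mu,\delta)\le O\big(\min\{n^2,\ n\sqrt\mu\,\log n\}\log\tfrac1\delta\big).$$

*If Assumption 3 is dropped and $n\ge52$, the optimal time is $\Theta(n^2\log(1/\delta))$.*

**Proof.** The upper bounds are Theorem 1, whose bound for $\gamma=1$ does not involve $\mu$. In Theorem 2 with $\eta=0$, the cost error is

$$\frac\sigma2\|P-P^*\|^2\ge\frac\sigma{2n}\|P-P^*\|_1^2,$$

and its initial value is at most $\sigma n/2$. By Jensen's inequality, $\delta\ge\frac1{64}\exp(-2c_2T^*/(n\sqrt\mu))$, which gives the lower bound. For the last assertion, take $\mu=n^2$. ∎

**Remark 2.** The obstruction does not depend on exact balance. By (16), reducing the mean absolute error per generator to $1/32$ still takes $\Omega(n\sqrt\mu)$ steps when $\eta$ is a sufficiently small constant times $n/\sqrt\mu$.

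## 4. Examples

The examples below are analytical, and no simulations are reported. The degree $\Delta\ge3$ and the condition number are fixed.

**Case 1: Three switching rates**

Table 1 lists the worst-case number of steps per digit of accuracy.

**Table 1.** Convergence time of balanced algorithms.

| Link changes | Any balanced algorithm | Algorithm (4) |
|---|---|---|
| A large constant per $n$ steps | $\Omega(n)$ | $O(n\log n)$ |
| At most one per step | $\Omega(n^{3/2})$ | $O(n^{3/2}\log n)$ |
| Unrestricted | $\Omega(n^2)$ | $O(n^2)$ |

In the middle row, the lower bound holds on a fixed network of degree three that all generators know. The upper bound in that row improves the general $O(n^2)$ guarantee of [3] by a factor of order $\sqrt n/\log n$. When the changes arrive in rare simultaneous bursts, methods that exploit a dwell time, such as [4], can have better guarantees than (4).

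**Case 2: Comparison with an unsafe algorithm**

With unrestricted messages, Assumption 2 lets every generator learn all the data in $n-1$ steps by flooding. All generators could then switch to $P^*$ at once. However, a disconnection just before the switch can leave some of them informed and others not, which breaks the balance.

Theorem 2 shows that no redesign removes this risk for free. Every generator may know the optimum after $n$ steps, yet approaching it safely takes $\Omega(n\sqrt\mu)$ steps in the worst case.

## 5. Conclusion

For bounded degree and condition number, the optimal convergence time of balanced dispatch on connected switching graphs is $n\sqrt\mu$ steps per digit, up to a factor $O(\log n)$, throughout the range $52^2\le\mu\le n^2$. Within this model, both questions raised in [6] are answered: fixed-step convergence is impossible, and link momentum with local resets is nearly optimal. The remaining logarithm, the optimal dependence on $\Delta$ and $\kappa$, and an algorithm that respects capacity limits are left open.

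## References

[1] A. Cherukuri, J. Cortés, Distributed generator coordination for initialization and anytime optimization in economic dispatch, IEEE Trans. Control Netw. Syst. 2 (3) (2015) 226–237.

[2] M. Dinitz, J.T. Fineman, S. Gilbert, C. Newport, Load balancing with bounded convergence in dynamic networks, in: Proc. IEEE INFOCOM, 2017.

[3] T.T. Doan, A. Olshevsky, Distributed resource allocation on dynamic networks in quadratic time, Syst. Control Lett. 99 (2017) 57–63.

[4] D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, A. Gasnikov, Accelerated consensus and decentralized optimization over slowly varying networks, arXiv:2609.33824, 2026.

[5] T. Hattori, S. Takesue, Additive conserved quantities in discrete-time lattice dynamical systems, Physica D 49 (1991) 295–322.

[6] R. Jin, H. Qiu, L. Weng, Distributed discrete-time event-triggered algorithm for economic dispatch problem, Pattern Recognit. Lett. 138 (2020) 507–512.

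[7] D. Kovalev, E. Gasanov, A. Gasnikov, P. Richtárik, Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks, in: Proc. NeurIPS, 2021.

[8] D. Metelev, A. Rogozin, D. Kovalev, A. Gasnikov, Is consensus acceleration possible in decentralized optimization over slowly time-varying networks?, in: Proc. ICML, 2023.

[9] S. Muthukrishnan, B. Ghosh, M.H. Schultz, First- and second-order diffusive methods for rapid, coarse, distributed load balancing, Theory Comput. Syst. 31 (1998) 331–354.

[10] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983) 372–376.

[11] A. Olshevsky, Linear time average consensus and distributed optimization on fixed graphs, SIAM J. Control Optim. 55 (6) (2017) 3990–4014.

[12] A. Olshevsky, J.N. Tsitsiklis, A lower bound for distributed averaging algorithms on the line graph, IEEE Trans. Autom. Control 56 (11) (2011) 2694–2698.

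[13] G. Varghese, N.A. Lynch, A tradeoff between safety and liveness for randomized coordinated attack, Inf. Comput. 128 (1) (1996) 57–71.

[14] D.B. Wilson, Mixing times of lozenge tiling and card shuffling Markov chains, Ann. Appl. Probab. 14 (1) (2004) 274–325.

[15] L. Xiao, S. Boyd, Optimal scaling of a gradient method for distributed resource allocation, J. Optim. Theory Appl. 129 (3) (2006) 469–488.
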